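\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X_0}
\newcommand{\G}{\mathcal G}
\newcommand{\bn}{\mathbf n}
\newcommand{\bd}{\mathbf d}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\Pred}{Pred}
\DeclareMathOperator{\ind}{ind}

\title{Prox-Convex Below $\eps^{-2}$: Dimension-Free Complexity\\ for Composite Problems of Bounded Nonconvex Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uzun, Luo, A\c{c}{\i}kme\c{s}e and Aravkin showed that $O(\eps^{-2})$ convex subproblems bring the prox-gradient of $F=g+h\circ C+s\circ R$ below $\eps$. Under their standing assumptions we lower this to $O(\eps^{-2k/(k+4)})$ in expectation. The \emph{nonconvex rank} $k$ never exceeds the number of variables. It is at most the number of convex features in $R$ when $C$ is affine and $s$ is nondecreasing. Including the work inside the subproblems, the method uses $O(\eps^{-2(k+2)/(k+6)})$ gradients if the convex components are smooth, and $O(\eps^{-4(k+8)/(k+12)})$ subgradients if they are Lipschitz. For given $k$, none of these bounds depends on the ambient dimension. For every $k\ge10$ we prove that the exponent $2(k+2)/(k+6)$ is optimal among randomized algorithms. In this sense, arbitrarily many convex variables cost exactly as much as two additional nonconvex ones.
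\end{abstract}

\section{Introduction}
The subject of this paper is the problem
\begin{equation}\label{eq:F}
\min_{x\in\R^m}\ F(x)=g(x)+h(C(x))+s(R(x)),\qquad R=(r_1,\dots,r_n).
\end{equation}
Here $g$ is a closed proper convex function, $h$ and the features $r_i$ are finite convex functions, and the maps $C$ and $s$ are smooth. Uzun et al.~\cite{ULAA} introduced the prox-convex method for \eqref{eq:F}. By their complexity theorem \cite[Thm.~3.2]{ULAA}, it needs $O(\eps^{-2})$ convex subproblems to reach a point of the initial level set whose prox-gradient has norm at most $\eps$. We lower the exponent on every instance covered by that theorem. The gain is governed by an integer $k$, the nonconvex rank (Definition~\ref{def:rank}). Table~\ref{tab} lists the results.

\begin{remark}[Size of the rank]
One may always take $k=m$. If $C$ is affine and $s$ is nondecreasing, one may take $k=n$, however large $m$ is. An example is a convex control problem penalized by a soft minimum of $n$ convex predicates. The predicates may be nonsmooth, and each may involve all the variables. If $C$ is also nonlinear in $p$ variables, one may take $k=n+p$.
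\end{remark}

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Resource & Earlier bound free of $m$ & This paper & Optimal exponent?\\ \hline
Convex subproblems & $\eps^{-2}$ \cite{ULAA} & $\eps^{-2k/(k+4)}$ & see Remark~\ref{rem:comp}\\
Gradients (smooth components) & $\eps^{-2}$ \cite{Nes} & $\eps^{-2(k+2)/(k+6)}$ & yes, for $k\ge10$\\
Subgradients (Lipschitz components) & $\eps^{-4}$ \cite{DD} & $\eps^{-4(k+8)/(k+12)}$ & open\\ \hline
\end{tabular}
\caption{Complexity of \eqref{eq:F} at nonconvex rank $k$.}\label{tab}
\end{table}

Our method runs prox-convex twice. Before each run it solves convex problems indexed by the cells of a $k$-dimensional grid. The cells are chosen at random the first time, and by exploring a sublevel set the second time.

\paragraph{Related Works:}
Prox-convex extends the \textbf{prox-linear method}, which has the same $O(\eps^{-2})$ bound \cite{DP}. In both cases a small prox-gradient certifies that a nearly stationary point is close by \cite{DIL}. Without a restriction such as bounded rank, the exponent $2$ is optimal for smooth functions \cite{CDHS}. It is also optimal for deterministic methods that access a convex term through its proximal map \cite{HMT}. For weakly convex functions the subgradient method needs $O(\eps^{-4})$ calls \cite{DD}; see \cite{LP} for lower bounds.

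Smaller exponents are known for \textbf{smooth functions in fixed dimension} $m$. Vavasis \cite{Vav} obtained $2m/(m+2)$ from a warm start on a grid. Bubeck and Mikulincer \cite{BM} obtained $2(m-1)/(m+1)$, up to a logarithm, by trapping the gradient flow. The recent preprint \cite{FD} obtains the randomized exponent $2m/(m+4)$, shows it to be optimal for $m\ge6$, and improves it in lower dimensions. A lower bound on the whole space is proved in \cite{GD7}. Sampling before a local search goes back to Aldous \cite{Ald}. It is combined with the exploration of connected sets of cells in \cite{SO}. We claim neither this search scheme nor its exponent for smooth functions as new. These results give no improvement that is uniform in $m$. Low rank is a classical tool in \textbf{global optimization} \cite{KTT}, where the exponent of the accuracy grows with the rank.

\paragraph{Main contributions:}
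\emph{Fewer subproblems.} We construct convex majorants of $F$ that are indexed by $k$ parameters and whose error is quadratic in those parameters alone (Lemma~\ref{lem:model}). This lets us search the space of features in place of the space of variables. The resulting bound has a constant linear in $k$ (Theorem~\ref{thm:sub}).

\smallskip\noindent\emph{Total first-order cost.} The subproblems need only be solved approximately. This gives the last two rows of Table~\ref{tab} (Theorem~\ref{thm:first}).

\smallskip\noindent\emph{A matching lower bound.} Theorem~\ref{thm:lower} shows that the gradient exponent is optimal. It exceeds the exponent $2k/(k+4)$ attainable in dimension $k$, so it cannot follow from \cite{FD,GD7} alone. The proof hides a $k$-dimensional landscape under many independent high-dimensional convex problems, without creating new approximate stationary points in the level set.

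\smallskip\noindent\textbf{Notation.} Norms are Euclidean or spectral, and $t_+=\max\{t,0\}$.

\section{Prox-convex with probes}
We state the assumptions, describe the two kinds of convex subproblem, and give the algorithm.

\subsection{Assumptions}
The following is \cite[Assumption 2.2]{ULAA}. The monotone-or-smooth condition of that paper is not needed separately.

\begin{assumption}[Standing assumptions]\label{asm}
The level set $\X=\{x:F(x)\le F(x_0)\}$ is compact. The function $h$ is $L_h$-Lipschitz, and $r_i$ is $L_{r_i}$-Lipschitz. The derivatives $\nabla C$ and $\nabla s$ are Lipschitz with constants $\beta_C$ and $\beta_s$, and $\|\nabla s\|\le L_s$ on $R(\X)$. Let $\mathcal I^-$ be the set of indices $i$ with $\nabla_is(R(x))<0$ for some $x\in\X$. For $i\in\mathcal I^-$, the feature $r_i$ has a $\beta_{r_i}$-Lipschitz gradient.
\end{assumption}

Put $L_R^2=\sum_iL_{r_i}^2$, which we may take positive, and $\beta_R^2=\sum_{i\in\mathcal I^-}\beta_{r_i}^2$. Fix $L,D>0$ such that
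\[
L\ge L_h\beta_C+L_R^2\beta_s+L_s\beta_R,\qquad \X\subseteq\mathbb B:=\{x:\|x-x_0\|\le D/2\}.
\]

\begin{definition}[Nonconvex rank]\label{def:rank}
Problem \eqref{eq:F} has rank $k\ge1$ if we are given a matrix $A\in\R^{p\times m}$ with orthonormal rows and a set $I\subseteq\{1,\dots,n\}$ with $p+|I|=k$ such that:
\begin{itemize}
\item[(R1)] $C$ is the sum of a function of $Ax$ and a linear map;
\item[(R2)] $r_i$ is a function of $Ax$ for $i\notin I$;
\item[(R3)] $s$ is nondecreasing in its $i$th argument for $i\in I$.
\end{itemize}
\end{definition}

The identity matrix and $I=\emptyset$ always qualify. Define
\[
\Gamma(x)=\big(Ax,\ (r_i(x)/L_R)_{i\in I}\big)\in\R^k .
\]
Each coordinate of $\Gamma$ is $1$-Lipschitz. Hence $\Gamma(\X)$ lies in the cube of side $D$ centered at $\Gamma(x_0)$. Given an integer $N\ge1$, divide this cube into $N^k$ congruent closed \emph{cells}, and put
\[
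a=kLD^2/N^2 .
\]
Two cells are \emph{neighbors} if they share a facet.

\subsection{Method}
For a base point $\bar x$ and weights $\lambda\in\R^n$, let $\Phi_i(x)=r_i(x)-r_i(\bar x)$ if $\lambda_i\ge0$. If $\lambda_i<0$, let $\Phi_i(x)=\langle v_i,x-\bar x\rangle$ with a fixed $v_i\in\partial r_i(\bar x)$. Write $\bar C(x)=C(\bar x)+\nabla C(\bar x)(x-\bar x)$.

\paragraph{Descent steps.}
For $\bar x\in\X$ and $\lambda=\nabla s(R(\bar x))$, the prox-convex model of \cite{ULAA} with scalar metric $L$ is
\[
F_L(x;\bar x)=g(x)+h(\bar C(x))+s(R(\bar x))+\sum_i\lambda_i\Phi_i(x)+\tfrac L2\|x-\bar x\|^2 .
\]
Its minimizer $\hat x$ defines the prox-gradient $\G(\bar x)=L(\bar x-\hat x)$ and the predicted decrease $\Pred(\bar x)=F(\bar x)-F_L(\hat x;\bar x)$. A \emph{descent step} computes any $x^+$ with
\begin{equation}\label{eq:step}
F(\bar x)-F_L(x^+;\bar x)\ \ge\ \tfrac12\Pred(\bar x)-\eps^2/(8L).
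\end{equation}
If the left side is at most $\eps^2/(8L)$, the whole algorithm stops and returns $\bar x$. Otherwise it moves to $x^+$.

\paragraph{Probes.}
Let $\zeta=(u,(\zeta_i)_{i\in I})\in\R^k$ and $\bar x=A^\top u$. Put $\bar y_i=L_R\zeta_i$ for $i\in I$, put $\bar y_i=r_i(\bar x)$ for $i\notin I$, and let $\lambda=\nabla s(\bar y)$. Define
\[
U_\zeta(x)=g(x)+h(\bar C(x))+s(\bar y)+\sum_{i\notin I}\lambda_i\Phi_i(x)+\sum_{i\in I}\pi_i\big(r_i(x)-\bar y_i\big)+\tfrac L2\|Ax-u\|^2,
\]
where
\[
\pi_i(t)=\min_{t'\ge t}\Big\{\lambda_it'+\frac{L}{2L_R^2}\,t'^2\Big\}
\]
is the usual augmented Lagrangian term for an inequality. Since $\pi_i$ is convex and nondecreasing, $U_\zeta$ is convex. To \emph{probe} a cell $c$ with center $\zeta$ is to compute, by a fixed deterministic solver, a point $x_c$ with $U_\zeta(x_c)\le\min_{\mathbb B}U_\zeta+a/4$. We record $\psi(c)=F(x_c)$. Results are stored, so no cell is solved twice.

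\paragraph{Algorithm 1.}
\begin{enumerate}
\item Probe $\lceil N^{k/2}\rceil$ independent uniformly random cells. Let $x$ have the least value of $F$ among $x_0$ and the points found. Set $\tau=F(x)$, and call a cell \emph{low} if $\psi(c)<\tau$.
\item Update $x$ by $\lceil 8La/\eps^2\rceil$ descent steps.
\item Starting from a cell containing $\Gamma(x)$, probe its connected component of low cells and their neighbors. If some cell $c$ of the component has $\psi(c)<F(x)$, set $x=x_c$ and repeat this step.
\item Take descent steps until the algorithm stops.
\end{enumerate}

\section{Theoretical Analysis}
The analysis has four parts. (i) We bound the error of the probe models. (ii) We count subproblems. (iii) We count gradients and subgradients. (iv) We prove the lower bound, using a geometric construction given in the Appendix. Parts (i)--(iii) assume Assumption~\ref{asm} and rank $k$.

\subsection{Model error}
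\begin{lemma}[Quadratic error in feature space]\label{lem:model}
For every $\zeta$ we have $F\le U_\zeta$ on $\R^m$, and
\[
U_\zeta(x)\le F(x)+3L\|\Gamma(x)-\zeta\|^2\qquad(x\in\X).
\]
Consequently,
\begin{equation}\label{eq:psi}
\psi(c)\le F(x)+a\qquad\text{whenever }x\in\X\text{ and }\Gamma(x)\in c.
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta_1=\|Ax-u\|$ and $\delta=\|\Gamma(x)-\zeta\|$. The point $x'=A^\top Ax$ is at distance $\delta_1$ from $\bar x$. By (R1), $C-\bar C$ takes the same value at $x$ and $x'$. Hence $|h(C(x))-h(\bar C(x))|\le L_h\beta_C\delta_1^2/2$. By (R2), for $i\notin I$ both $r_i$ and $\Phi_i$ take the same values at $x$ and $x'$. Therefore
\[
\sum_{i\notin I}(r_i(x)-\bar y_i)^2\le L_R^2\delta_1^2,\qquad \|R(x)-\bar y\|\le L_R\delta .
\]

\emph{Majorization.} For $i\in I$ let $y_i=\bar y_i+t_i'$, where $t_i'$ attains $\pi_i(r_i(x)-\bar y_i)$. For $i\notin I$ let $y_i=r_i(x)$. By (R3),
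\[
s(R(x))\le s(y)\le s(\bar y)+\langle\lambda,y-\bar y\rangle+\tfrac{\beta_s}2\|y-\bar y\|^2 .
\]
Convexity gives $\lambda_i(y_i-\bar y_i)\le\lambda_i\Phi_i(x)$ for $i\notin I$. Since $L_h\beta_C+L_R^2\beta_s\le L$, adding these estimates yields $F(x)\le U_\zeta(x)$.

\emph{Error.} Let $x\in\X$. Choosing $t'=t$ in each $\pi_i$ and using the smoothness of $s$, we obtain
\[
U_\zeta(x)-F(x)\le\tfrac12(L_h\beta_C+L_R^2\beta_s+L)\delta^2+\sum_{i\notin I}(-\lambda_i)_+E_i,\qquad E_i=r_i(x)-\bar y_i-\Phi_i(x).
\]
Here $0\le E_i\le2L_{r_i}\delta$, and $E_i\le\beta_{r_i}\delta^2/2$ if $i\in\mathcal I^-$. Put $\lambda'=\nabla s(R(x))$. Then $(-\lambda_i)_+\le(-\lambda_i')_++|\lambda_i-\lambda_i'|$, and the first term vanishes outside $\mathcal I^-$. Also $\|\lambda-\lambda'\|\le\beta_sL_R\delta$. By Cauchy--Schwarz the sum is at most $(L_s\beta_R/2+2\beta_sL_R^2)\delta^2$. The total is at most $3L\delta^2$.

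Finally, in a cell with center $\zeta$ we have $3L\delta^2\le3a/4$. This gives \eqref{eq:psi}.
\end{proof}

\subsection{Global complexity bound}
\begin{lemma}[Descent steps]\label{lem:step}
If a descent step at $\bar x\in\X$ stops, then $\|\G(\bar x)\|\le\eps$. Otherwise $F(x^+)<F(\bar x)-\eps^2/(8L)$, and $F\le F(\bar x)$ on the segment $[\bar x,x^+]$.
\end{lemma}

\begin{proof}
Strong convexity gives $\|\G(\bar x)\|^2\le2L\Pred(\bar x)$. At a stop, \eqref{eq:step} gives $\Pred(\bar x)\le\eps^2/(2L)$. For the other claims, apply Lemma~\ref{lem:model} with the identity matrix and $I=\emptyset$. It shows that the convex function $F_L(\cdot;\bar x)$ majorizes $F$. The two functions agree at $\bar x$.
\end{proof}

\begin{lemma}[Probes and steps]\label{lem:count}
Let $K=LD/\eps$. Algorithm~1 always returns a point $x\in\X$ with $\|\G(x)\|\le\eps$. It takes at most $16kK^2/N^2+2$ descent steps, and its expected number of probes is at most $(2k+3)N^{k/2}$.
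\end{lemma}

\begin{proof}
\emph{Probes.} Let $S=\lceil N^{k/2}\rceil$, and order the cells by increasing $\psi$. The $j$th cell can be low only if none of the first $j$ is sampled. The expected number of low cells is therefore at most
\[
\sum_{j=1}^{N^k}(1-j/N^k)^S\le\frac{N^k}{S+1}\le N^{k/2}.
\]
If Step~2 does not stop, it ends with $F(x)<\tau-a$. By \eqref{eq:psi}, every cell containing $\Gamma(x')$ is low whenever $F(x')<\tau-a$. So Step~3 always starts at a low cell, and it probes at most $2k+1$ cells per low cell. It terminates because $F(x)$ decreases strictly within a finite set of values. Adding the $S$ samples gives the bound on probes.

\emph{Steps.} Let $x$ be the point at which Step~3 ends, and let $\mathcal C$ be the last component explored. Then $\psi\ge F(x)$ on $\mathcal C$. By Lemma~\ref{lem:step}, $F\le F(x)$ along the polygon through the iterates of Step~4. Hence all cells that meet its image under $\Gamma$ are low. This image is connected, and the cells containing any one point are connected through shared facets. Thus all these cells belong to $\mathcal C$.

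By \eqref{eq:psi}, every iterate of Step~4 then has value at least $F(x)-a$. So Step~4 makes fewer than $8La/\eps^2$ moves. Steps~2 and~4 each use at most $\lceil8La/\eps^2\rceil=\lceil8kK^2/N^2\rceil$ descent steps.
\end{proof}

\begin{theorem}[Subproblem complexity]\label{thm:sub}
Let Assumption~\ref{asm} hold, let \eqref{eq:F} have rank $k$, and let $0<\eps\le LD$. With $N=\lfloor(LD/\eps)^{4/(k+4)}\rfloor$, Algorithm~1 returns a point $x\in\X$ with $\|\G(x)\|\le\eps$. Its expected number of convex subproblems is at most
\[
(66k+5)\,(LD/\eps)^{2k/(k+4)} .
\]
\end{theorem}

\begin{proof}
Insert $\frac12K^{4/(k+4)}\le N\le K^{4/(k+4)}$ in Lemma~\ref{lem:count}.
\end{proof}

\begin{remark}[Comparison with prox-convex]\label{rem:comp}
Unlike the adaptive method of \cite{ULAA}, Algorithm~1 needs $L$, $D$, $A$ and $I$ as inputs. Randomness is not needed to get below the exponent $2$. Probing all cells yields a point within $a$ of $\min F$, by \eqref{eq:psi}. Continuing with Step~4 gives $O(kK^{2k/(k+2)})$ subproblems when $N=\lfloor K^{2/(k+2)}\rfloor$.

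Smooth minimization on a $k$-dimensional cube is a special case of \eqref{eq:F}. So by \cite{FD}, the exponent in Theorem~\ref{thm:sub} is optimal for $k\ge6$ among methods that evaluate $s$ and $\nabla s$ a bounded number of times per subproblem.
\end{remark}

\subsection{First-order complexity}
Suppose now that $g$ is a finite convex function $g_1$ plus the indicator of a closed convex set $\mathcal X$. One \emph{call} evaluates $g_1,h,C,s,R$ and their derivatives or subgradients, and performs one projection onto $\mathcal X\cap\mathbb B$. The constants below depend on $k,n,L,D,L_s,\|\nabla C(x_0)\|$ and the Lipschitz constants involved. They do not depend on $m$.

\begin{theorem}[Total number of calls]\label{thm:first}
In the setting of Theorem~\ref{thm:sub}, a point $x\in\X$ with $\|\G(x)\|\le\eps$ can be found with an expected number of calls that is
\begin{itemize}
\item[(a)] $O(\eps^{-2(k+2)/(k+6)})$, if $g_1$, $h$ and all $r_i$ have Lipschitz gradients;
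\item[(b)] $O(\eps^{-4(k+8)/(k+12)})$, if $g_1$ has bounded subgradients on $\mathbb B$.
\end{itemize}
\end{theorem}

\begin{proof}
By (R1), $\nabla C$ depends only on $Ax$. Hence $\nabla C(\bar x)$, $\bar y-R(x_0)$ and $\lambda$ are bounded uniformly over all subproblems. Apart from the indicator, the models therefore have uniformly Lipschitz gradients on $\mathbb B$ in case (a), and uniformly bounded subgradients on $\mathbb B$ in case (b). Descent steps may be restricted to $\mathbb B$, since $\hat x\in\X$.

(a) An accelerated gradient method with feasible iterates has error $O(t^{-2})$ after $t$ calls \cite{Nes}. So a probe costs $O(N)$ calls. The descent model is strongly convex with bounded condition number. Thus $O(1)$ projected gradient steps from $\bar x$ halve its optimality gap, which gives \eqref{eq:step}. The total is $O(N^{k/2+1}+K^2/N^2)$. Take $N=\lfloor K^{4/(k+6)}\rfloor$.

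(b) The projected subgradient method has error $O(t^{-1/2})$, and error $O(t^{-1})$ under strong convexity \cite{Nes,LSB}. So a probe costs $O(N^4)$ calls and a descent step costs $O(K^2)$. The total is $O(N^{k/2+4}+K^4/N^2)$. Take $N=\lfloor K^{8/(k+12)}\rfloor$.
\end{proof}

\subsection{Optimality of the gradient exponent}
One might hope to share work between probes and remove the factor $N$ in part (a). The next theorem rules this out.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $k\ge10$ there are constants $\beta,D$ with the following property. For every $\kappa\in(0,1)$ and all sufficiently small $\eps$, there are a dimension $m$ and a distribution of starting points $x_0$ and functions
\[
F(y,z)=g(y,z)-\tfrac\beta2\|y\|^2,\qquad (y,z)\in\R^k\times\R^{m-k},
\]
with $g$ convex, $\nabla g$ $2\beta$-Lipschitz and $\X\subseteq\mathbb B$, on which the following holds. Any randomized algorithm that evaluates $(g,\nabla g)$ at most $\eps^{-2(k+2)/(k+6)+\kappa}$ times returns a point $x\in\X$ with $\|\nabla F(x)\|\le\eps$ with probability at most $1/10$.
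\end{theorem}

These problems satisfy Assumption~\ref{asm} and have rank $k$, with $h=0$, $C=0$, $R(y,z)=y$ and $s(y)=-\beta\|y\|^2/2$. For them $\G(x)=\nabla F(x)+\nabla g(\hat x)-\nabla g(x)$, so $\|\nabla F(x)\|=O(\|\G(x)\|)$. Thus the exponent in Theorem~\ref{thm:first}(a) is optimal. The requirement $x\in\X$ is part of the task. Every descent method meets it, including prox-convex.

For a large integer $\nu$ we now set
\begin{equation}\label{eq:par}
N=\nu^4,\quad w=\nu^{k+2},\quad K=Nw,\quad T=w^2,\quad\Lambda=\lceil\log\nu\rceil,\quad M=\Big\lfloor\frac{w}{N\Lambda^2}\Big\rfloor .
\end{equation}
Then $T=K^{2(k+2)/(k+6)}$. For $k\ge10$ and large $\nu$ we have $w\ge K^{3/4}$, $K\ge N^4$ and $M\ge N$. Asymptotic notation refers to $\nu\to\infty$. Implied constants depend only on $k$, except that those in probability estimates may also depend on $\kappa$.

The next proposition is proved in the Appendix. It provides a random landscape $\phi$ that is built in $P$ small increments. The increments pass through regions $\Omega_0,\dots,\Omega_M$, chosen from a fixed family.

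\begin{proposition}[Hard landscape]\label{prop}
Fix $k\ge10$ and $\kappa\in(0,1)$. For large $\nu$ there exist:
\begin{itemize}
\item finitely many deterministic functions $\chi_c:\R^k\to[0,1]$, at most two of them nonzero at any point, with $\|\nabla\chi_c\|=O(1/w)$ and $\|\nabla^2\chi_c\|=O(1/T)$;
\item independent random variables $\xi_1,\dots,\xi_P$, with $TK^{-\kappa/2}\le P\le T$, generating a filtration $(\mathcal F_i)$;
\item fixed indices $0=i_0<\dots<i_M=P$ and $\mathcal F_{i_t}$-measurable labels $c_t$;
\item $\mathcal F_i$-measurable functions $0\ge\phi_0\ge\dots\ge\phi_P=\phi\ge-T$ on $\R^k$, whose gradients are $2$-Lipschitz and bounded by $w$.
\end{itemize}
With $\Omega_t=\{\chi_{c_t}=1\}$ and $Z_i=\{\phi_i<\phi_{i-1}\}$, they have the following properties.
\begin{itemize}
\item[(a)] $\phi(0)\le-K$, and $\chi_c(0)=0$ for $c\ne c_0$. Outside a ball of radius $O(\Lambda K)$ we have $\phi=0$.
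\item[(b)] $Z_i\subseteq\Omega_t\cup\Omega_{t+1}$ for $i_t<i\le i_{t+1}$.
\item[(c)] With probability $1-o(1)$, the following holds for all $y\notin\Omega_M$ with $\phi(y)\le-K$. We have $\|\nabla\phi(y)\|\ge1/2$, and $\|\nabla\phi(y)\|\ge N/2$ if some $\nabla\chi_c(y)\neq0$.
\item[(d)] Let $\ind(c)$ be the largest $i_t$ with $c_t=c$. Let $\ind(t,y)$ be the largest $i\in(i_t,i_{t+1}]$ with $y\in Z_i$, where $i=i_{t+1}$ counts only if $y\notin\Omega_{t+1}$. Either index is $0$ if there is no such value. Then for all $\ell\ge1$,
\[
\mathbb P\big(\ind(c)\ge i+\ell\mid\mathcal F_i\big)=O(N/\ell),\qquad
\mathbb P\big(\ind(t,y)\ge i+\ell\mid\mathcal F_i\big)=O(1/\ell)\quad\text{if }i\ge i_t .
\]
\end{itemize}
\end{proposition}

Consider a game that starts in state $0$. In state $i$ the player knows $\xi_1,\dots,\xi_i$. The player may test a label $c$ at cost $N$, or a pair $(t,y)$ with $t<M$ and $i_t\le i$ at cost $1$. The new state is the larger of $i$ and the index of the test.

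\begin{lemma}[Slow progress]\label{lem:game}
A strategy whose total cost never exceeds $W\le P$ reaches state $P$ with probability $O(\sqrt{W/P}\,\log P)$.
\end{lemma}

\begin{proof}
Fix the strategy's own randomness and put $\alpha=\sqrt{W/P}$. Jumps of length $1$ contribute at most $W$ to the final state. For each power of two $\ell\le P/2$, divide the states into consecutive blocks of length $\ell$. Assign each jump of length in $[2\ell,4\ell)$ to the block where it starts. A block receives at most one jump, and at most $P/\ell$ blocks can receive one. There are at most $W/(\alpha\ell)$ blocks in which the player spends more than $\alpha\ell$.

Fix a block with last element $i$. Run the strategy in a modified game, where each index is computed using only values up to $i$. This run is $\mathcal F_i$-measurable. Its tests agree with those of the real run, up to and including the test that takes the real state beyond $i$. List the tests it makes from the block, for as long as their total cost is at most $\alpha\ell$. By (d), the probability that one of them has true index at least $i+\ell$ is $O(\alpha)$. This bounds the probability that the block receives a jump while the player spends at most $\alpha\ell$ in it.

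The expected total length of the jumps at scale $\ell$ is therefore $O(W/\alpha+\alpha P)=O(\sqrt{WP})$. Sum over $\ell$ and apply Markov's inequality.
\end{proof}

We now cover each region by a convex chain of Nemirovski--Yudin type \cite{NY}. The chain is smoothed locally in the spirit of \cite{GN} and randomly rotated as in \cite{WS}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1 (The instance).} For a vector $t$ and $\mu>0$ let
\[
\sm_\mu(t)=\max\Big\{\langle\theta,t\rangle+\tfrac\mu2(1-\|\theta\|^2):\ \theta\ge0,\ \textstyle\sum_j\theta_j=1\Big\}.
\]
This function is convex and nondecreasing, and it commutes with adding a constant to all entries. It lies between $\max t$ and $\max t+\mu/2$. Its gradient is the maximizer $\theta$, the projection of $t/\mu$ onto the simplex, and so is $1/\mu$-Lipschitz. Entries more than $\mu$ below $\max t$ have weight zero. Deleting them changes neither the value nor the other weights.

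Draw a uniformly random orthonormal family $(b_{c,j})$ in $\R^{m-k}$, with $1\le j\le N$, independently of the landscape. With $\mu=T/N$, set
\begin{align*}
\Psi_c(y,z)&=T\big(12\chi_c(y)-4\big)+\sm_\mu\Big(\big(\sqrt\mu\,\langle b_{c,j},z\rangle-3j\mu\big)_{j\le N}\Big),\\
\Psi_\infty(z)&=2w\big(\sqrt{\|z\|^2+K^2}-20K\big),\qquad
F=\sm_T\big(\phi,\Psi_\infty,(\Psi_c)_c\big).
\end{align*}
Each argument of $\sm_T$ has an $O(1)$-Lipschitz gradient. Their joint Jacobian has norm $O(w)$, because the $\chi_c$ have bounded overlap and the $b_{c,j}$ are orthonormal. Since $T=w^2$, the gradient $\nabla F$ is $\beta$-Lipschitz for some $\beta=O(1)$. After enlarging $\beta$, each argument becomes convex when $\beta\|y\|^2/2$ is added. Hence $g=F+\beta\|y\|^2/2$ is convex.

Let $z(y)=-12T\mu^{-1/2}\sum_{c:\chi_c(y)>0}\sum_jb_{c,j}$. Then $\|z(y)\|\le17K$. At $(y,z(y))$, the value $\Psi_\infty$ and all $\Psi_c$ are at most $-4T$. Take $x_0=(0,z(0))$, so that $F(x_0)=\phi(0)\le-K$. On $\X$ we then have $\phi(y)\le-K$, $\|y\|=O(\Lambda K)$ and $\|z\|\le20K$.

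\emph{Step 2 (Stationary points).} Suppose that the event in (c) holds. Let $(y,z)\in\X$ satisfy $\|\nabla F(y,z)\|\le\eps_0$, for a small constant $\eps_0$. Let $\theta$ be the total weight on the arguments other than $\phi$.

Each such argument with positive weight is at least $-2T$, and it is convex in $z$. Comparing with $z(y)$ gives $\langle\nabla_zF,z-z(y)\rangle\ge2T\theta$. Hence
\[
\theta\le19\eps_0K/T=19\eps_0N/w=o(1).
\]
So $\nabla_yF$ differs from $(1-\theta)\nabla\phi(y)$ by $O(\theta w)=O(\eps_0N)$. The difference is zero if all $\nabla\chi_c(y)$ vanish. For small $\eps_0$, (c) now forces $y\in\Omega_M$. Moreover, $\phi$ has positive weight at this point.

\emph{Step 3 (Simulation).} Count the output as one more query, and let $Q$ be the total number of queries. We simulate the algorithm by a player of the game. At the start, disclose all $b_{c_0,j}$ and test $c_0$. This determines $x_0$. At a query $(y,z)$ do the following.
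\begin{itemize}
\item For each $c$ with $\chi_c(y)>0$, disclose the first undisclosed $b_{c,j}$, if there is one. If it is $b_{c,N}$, test $c$.
\item Let $t$ be maximal such that $i_t$ is at most the current state. If $t<M$, test $(t,y)$.
\item Answer from the formula for $F$, with the undisclosed entries deleted and $\phi$ replaced by $\phi_i$, where $i$ is the new state. Drop any $\Psi_c$ that has no entries left.
\end{itemize}
The total cost is at most $3Q+N$.

Let $\mathcal E$ be the event that $\sqrt\mu\,|\langle b,z\rangle|\le\mu/2$ for every simulated query with $\|z\|\le50K$ and every vector $b$ undisclosed before that query. Given the past of the simulation, each such $b$ is uniform on the unit sphere orthogonal to the disclosed vectors. By Chebyshev's inequality and a union bound, $\mathbb P(\mathcal E)\ge1-1/\nu$ once $m$ is large.

We claim that all answers are correct on $\mathcal E$. If $\|z\|>50K$, then $\Psi_\infty$ exceeds every other argument by more than $T$, and the claim is clear. So let $\|z\|\le50K$.

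First suppose $\chi_c(y)=0$. The undisclosed entries of $\Psi_c$ are below $-2\mu$. If some disclosed entry is nonnegative, deleting them has no effect. Otherwise $\Psi_c<-3T$ before and after the deletion, so $\Psi_c$ has no effect on $F$.

Next suppose that $b_{c,j}$ is disclosed at this query. Its entry exceeds all later ones by at least $2\mu$, so deleting those has no effect. Its entry is also at least $-4T$. If $\chi_c(y)=1$, it follows that $\Psi_c\ge4T$, and both $\phi$ and $\phi_i$ have weight zero.

It remains to justify replacing $\phi$ when every $c$ with $\chi_c(y)=1$ was tested earlier. In that case $y\notin\Omega_{t'}$ for all $t'>t$. By (b) and the test of $(t,y)$, we get $\phi(y)=\phi_i(y)$. The gradients agree as well, because $\phi\le\phi_i$. This proves the claim.

\emph{Step 4 (Conclusion).} Suppose that $\mathcal E$ and the event in (c) hold, and that the output lies in $\X$ with $\|\nabla F\|\le\eps_0$. By Step~2, it has $\chi_{c_M}(y)=1$ and gives $\phi$ positive weight. By Step~3, the label $c_M$ has then been tested, so the state is $P$. If $Q=O(\Lambda^2TK^{-\kappa})$, Lemma~\ref{lem:game} shows that this has probability $o(1)$.

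Finally, choose $\nu$ maximal with $\eps\Lambda K\le\eps_0$, and replace $F$ by $x\mapsto F(\Lambda Kx)/(\Lambda K)^2$. This preserves $\beta$ and makes the diameter of $\X$ bounded. The budget in the theorem is $O(\Lambda^2TK^{-\kappa})$, as required.
\end{proof}

\begin{remark}[What remains open]
We do not determine the optimal gradient exponent for $k<10$. We also have no lower bound matching Theorem~\ref{thm:first}(b).
\end{remark}

\section{Appendix}
We prove Proposition~\ref{prop}. The landscape is a hidden descending path, with one coordinate serving as a clock, as in lower bounds for discrete local search \cite{Aar,Zha}. Nested rooms around the path prevent shortcuts. Hard landscapes in fixed dimension are known \cite{FD,GD7}. We build our own because the steepness condition in (c) and the label estimate in (d) are needed as well.

\subsection{Construction}
\paragraph{Layers and slabs.}
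Call the first $k-1$ coordinates horizontal and the last one vertical. For $0\le l\le N$, \emph{layer} $l$ is the hyperplane $y_k=14wl$. The \emph{sites} are the horizontal positions in $w\{0,\dots,(\Lambda+1)N-1\}^{k-1}$. A \emph{corner} is a set of $N^{k-1}$ sites, obtained by restricting each coordinate to its first $N$ or its last $N$ values.

Let $q=\lceil(k+2)/4\rceil$, and fix divisors $N_1,\dots,N_{q-1}$ of $N$ with product $w/N$. Number the horizontal coordinates modulo $k-1$. Put $j_{2l}=l$ and $j_{2l+1}=l+q+1$. Since $2q+1\le k-1$, the sets $\mathcal A_l=\{j_l,\dots,j_l+q-1\}$ of adjacent layers are disjoint.

In layer $l$, cut the values of coordinate $j_l+b$ into consecutive runs of length $N_b$, for $1\le b<q$. Two sites belong to the same \emph{slab} if they lie in the same runs and agree outside $\mathcal A_l$. Coordinate $j_l$ is unrestricted. A slab meets a corner in $0$ or $w$ sites.

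The labels $c$ are the slabs of all layers. Let $E_c$ be the convex hull of $c$. Within one layer these boxes are at least $w$ apart. By mollification, choose $\chi_c$ equal to $1$ at all points within $0.3w$ of $E_c$ horizontally and within $9w$ of its layer. Let it vanish unless these distances are below $0.4w$ and $10w$, respectively. These functions have the required overlap and derivative bounds.

\paragraph{Doors.}
Let $l_0,l_1,\dots$ be the sequence $0,1,\dots,N,N-1,\dots,0,1,\dots$. Start with $\bar o_0=o_0=0$. Given a site $\bar o_t$ in a corner, let $c_t$ be its slab in layer $l_t$. Pass to the corner at the other end of coordinate $j_{l_t}$, and choose $\bar o_{t+1}$ uniformly among the $w$ sites of $c_t$ in that corner. The \emph{door} $o_{t+1}$ is $\bar o_{t+1}$ plus an independent uniform point of $[-w/(10k),w/(10k)]^{k-1}$. The sequence of corners is deterministic.

\paragraph{The path.}
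Fix $J$ with $(4/5)^J<\kappa/2$. Put
\[
a_j=K^{(4/5)^j}\quad(j\ge-1),\qquad W_j=a_j^{0.74}\quad(j\ge0),\qquad W_{-1}=\infty,\qquad\delta=\Lambda^{-1/2}.
\]
Then $W_0=o(w)$. For $0\le j\le J$,
\begin{equation}\label{eq:scales}
\frac{W_j}{a_{j+1}}=a_j^{-0.06},\qquad
\Big(\frac{W_{j+1}+\sqrt{a_{j-1}}}{W_j}\Big)^{k-1}\le\big(2a_j^{-0.115}\big)^{k-1}=O(1/a_j).
\end{equation}

The path has stages $t=0,\dots,M-1$. Stage $t$ starts at $o_t$ in layer $l_t$. Let $e$ be the unit vector along coordinate $j_{l_t}$ that points toward the next corner. Let $e_v$ be the vertical unit vector that points toward layer $l_{t+1}$. Use coordinates $(\sigma,\eta)$ along and orthogonal to $e$, in which the start is $(-K,0)$. Write $v$ for the component of $\eta$ along $e_v$.

The stage first runs straight to $(K,0)$. It then traverses a room of depth $0$, as defined below. Next, a straight \emph{ramp} leads to the point with horizontal position $o_{t+1}$ and $v=2w$. Finally, a vertical \emph{shaft} leads to layer $l_{t+1}$.

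A traversal of a room $B$ of depth $j$ starts at its \emph{apex} $(\sigma_B,\eta_B)$. A \emph{move owned by $B$} is a segment that advances $\sigma$ by $a_{j+1}$ and ends at $\eta=\eta_B+\xi$. Here $\xi$ is a fresh uniform point of the ball of radius $W_j/4$ in $\R^{k-1}$. If $j<J$, repeat the following $\lfloor a_j/(3a_{j+1})\rfloor$ times: make a move, then traverse a \emph{child} room of depth $j+1$ whose apex is the point reached. For every $j\le J$, finish with one more move, whose endpoint is the \emph{exit} of $B$. The $\sigma$-length of the traversal is deterministic. By induction it is at most $a_j$, so the traversal has at most $a_j$ moves.

\paragraph{Rooms and heights.}
The path starts at height $-K$. Its height falls at rate $1$ in $\sigma$, except on shafts, where it falls at rate $N$ in $v$. Put $\varrho_B(\sigma)=\min\{\delta(\sigma-\sigma_B),W_j\}$. As a set, the room $B$ consists of the points with $\sigma$ between its apex and its exit and with $\|\eta-\eta_B\|\le\varrho_B(\sigma)$. Its height function is
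\[
H_B+10+(\sigma-\sigma_B),
\]
where $H_B$ is the height of the path at the apex.

Each stage also has a room of depth $-1$, its \emph{hall}, with apex $(0,0)$. The hall is the parent of the room of depth $0$. It consists of the points that satisfy $\|\eta\|\le\delta\sigma$ and $-w\le v\le6w$ and lie horizontally within $w/5$ of $E_{c_t}$. Its height function is $H_B+10+\sigma+N(v-w)_+$. All rooms and height functions are convex.

For large $\nu$, the definitions and \eqref{eq:scales} give the following facts.
\begin{itemize}
\item[(G1)] Before the shaft, the path of a stage is a graph $\eta=\gamma(\sigma)$ of slope $O(1/\Lambda)=o(\delta)$. Over the $\sigma$-range of a room $B$ it satisfies $\|\gamma-\eta_B\|\le\varrho_B/2$. At the exit of a room of depth $j\ge0$ we have $\varrho_B=W_j$.
\item[(G2)] A room of depth $j\ge0$ contains the ball of radius $W_j/2$ about each point of its children. The path of a stage, and its room of depth $0$, stay horizontally within $w/10+o(w)$ of $E_{c_t}$ and have $v\ge-o(w)$. The ball of radius $w/12$ about any point of that room, the ramp or the shaft satisfies all constraints of the hall, except possibly $v\le6w$.
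\item[(G3)] If $c_0,\dots,c_M$ are distinct, then rooms and segments of different stages are at least $w/2$ apart. The only exception is a shaft and the segment that follows it.
\end{itemize}
For (G3), note that halls of different layers are vertically $2w$ apart, and that distinct slabs of one layer are horizontally $w$ apart. The shaft of stage $t$ is within $w/10$ of both $E_{c_t}$ and $E_{c_{t+1}}$ horizontally.

\paragraph{The functions.}
We divide the construction into consecutive \emph{pieces}. Piece $0$ is the first segment, the hall and the room of depth $0$ of stage $0$. Each move is a piece, together with the child room it reaches, if any. Piece $i_{t+1}$ consists of the ramp and shaft of stage $t$. If $t+1<M$, it also contains the first segment, the hall and the room of depth $0$ of stage $t+1$.

Let $\xi_i$ be the fresh randomness of piece $i$. Each stage has at most $K+1$ pieces, and at least $4^{-J}K/a_J$. Hence $TK^{-\kappa/2}\le P\le T$.

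Let $u_i(p)$ be the minimum of $0$ and all heights assigned to $p$ by pieces $0,\dots,i$. Following Lasry and Lions \cite{LL}, put
\[
f_i(y')=\min_p\big\{u_i(p)+\tfrac12\|y'-p\|^2\big\},\qquad
\phi_i(y)=\max_{y'}\big\{f_i(y')-\|y'-y\|^2\big\}.
\]
Call a minimizer $p$ a \emph{foot} of $y'$. Since $f_i-\frac12\|\cdot\|^2$ is concave, the maximization is strongly concave. Moreover $\phi_i+\|\cdot\|^2$ is convex and $\phi_i-\|\cdot\|^2$ is concave, so $\nabla\phi_i$ is $2$-Lipschitz. The maximizer $y'$ is characterized by the inclusion in
\begin{equation}\label{eq:feet}
\nabla\phi_i(y)=2(y'-y)\in\operatorname{conv}\{y'-p:\ p\text{ is a foot of }y'\}.
\end{equation}
We have $\min u_i\le f_i\le\phi_i\le u_i\le0$. Also $|\min u_i|=O(M\Lambda K)=o(T)$. Thus all feet are within $o(w)$ of $y'$, and $\|\nabla\phi_i\|=o(w)$. This proves (a) and the stated properties of the $\phi_i$.

\subsection{Regions of influence}
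A room is \emph{open for piece $i$} if its apex, but not its exit, has been drawn before that piece. The hall of stage $t$ is open for $i_t<i\le i_{t+1}$. A point of piece $i$ is \emph{$j$-sheltered} if an open room of depth $j$ contains the ball of radius $3\sqrt{a_j}$ about it.

\begin{lemma}[Influence of a piece]\label{lem:reach}
If a $j$-sheltered point $p$ of piece $i$ is a foot of $y'$ for some $f_{i'}$ with $i'\ge i$, at the height assigned by piece $i$, then $\|y'-p\|\le3\sqrt{a_j}$. Every $y\in Z_i$ is within $o(w)$ of some point $p$ of piece $i$. If that point is $j$-sheltered, the distance is $O(\sqrt{a_j})$.
\end{lemma}

\begin{proof}
Heights in an open room of depth $j$ exceed $\min u_i$ by at most $3a_j$. Suppose $\|y'-p\|>3\sqrt{a_j}$, and move $p$ by $3\sqrt{a_j}$ toward $y'$. This lowers the quadratic term by at least $9a_j/2$ and raises the height by at most $3a_j$, a contradiction.

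Now let $y\in Z_i$, and let $y'$ be the maximizer for $\phi_i(y)$. If $u_i=u_{i-1}$ at all feet of $y'$, then \eqref{eq:feet} also holds for $i-1$. That would give $\phi_{i-1}(y)=\phi_i(y)$. So some foot $p$ takes its height from piece $i$. If $p$ is $j$-sheltered, every foot $p'$ satisfies
\[
\|y'-p'\|^2\le\|y'-p\|^2+2\big(u_i(p)-\min u_i\big)=O(a_j).
\]
By \eqref{eq:feet}, $\|y-p\|=O(\sqrt{a_j})$.
\end{proof}

The bound $o(w)$ and the definition of $\chi_c$ give (b).

\subsection{Hitting probabilities}
We prove (d). Condition on $\mathcal F_i$, where $i_t\le i<i_{t+1}$.

\paragraph{Labels.}
Let $t'>t$. The $w$ possible values of $\bar o_{t'}$ given $\bar o_{t'-1}$ lie in distinct slabs of layer $l_{t'}$, because adjacent sets $\mathcal A_l$ are disjoint. So $c_{t'}=c$ has probability at most $1/w=N/K$. The values $t'\le t+4k$ matter only if $\ell=O(K)$. They contribute $O(N/\ell)$.

Within any $4k$ consecutive stages, every horizontal coordinate occurs as $j_l$ and is resampled uniformly. Coordinates are resampled independently, and later steps preserve uniformity. For $t'>t+4k$, the site $\bar o_{t'}$ is therefore uniform on its corner. Only $O(M/N)$ stages use the layer of $c$. These values of $t'$ contribute $O(Mw/N^k)$. This is $O(N/\ell)$, because $\ell=O(MK)$ and
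\[
M^2Kw\le w^4/N=N^{k+1}.
\]
The same estimates show that $c_0,\dots,c_M$ are distinct, except with probability $O(M/w+M^2w/N^k)=o(1)$.

\paragraph{Points.}
Tests of earlier stages have index at most $i$, so consider $(t,y)$. We may assume $\ell\ge2$. We use the following observation. Take a graph of slope $o(1)$ over a fixed $\sigma$-interval. Suppose that at each $\sigma$ it depends on a uniform point $\xi$ of a ball of radius $W/4$ through a term $\alpha(\sigma)\xi$, with $\alpha(\sigma)\ge1/2$. Then it passes within $\rho$ of $y$ with probability $O((\rho/W)^{k-1})$. Indeed, it must pass within $2\rho$ of $y$ in the $\eta$-coordinates at the point of the interval nearest to $\sigma(y)$.

Call a future move \emph{exposed} if its owner is open for piece $i+1$. Every other future move of the stage lies in a room reached by an exposed move. The \emph{tail} of a move is its first half. Its \emph{head} is its second half, together with the child room it reaches and everything inside that room. Let the owner of an exposed move have depth $j$.

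\emph{Heads.} By (G2), all points of the head are $(j-1)$-sheltered. They lie within $W_{j+1}$ of the half segment or of the child's axis. Apply Lemma~\ref{lem:reach} and \eqref{eq:scales}, using the fresh variable of the move. The head influences $y$ with probability $O(1/a_j)$. Its indices are at most $i+a_j$.

\emph{Tails.} Only moves with index at least $i+2$ matter. Such a tail starts at the exit of a child $B'$. It is $j$-sheltered, by (G2) and convexity. If $B'$ is open for piece $i+1$, use the variable that determines its exit. The probability is $O(1/a_{j+1})$, and the index is at most $i+a_{j+1}+1$. Otherwise use the variable that determines the apex of $B'$. The probability is $O(1/a_j)$, and the index is at most $i+a_j$.

\emph{Piece $i_{t+1}$.} Since $y\notin\Omega_{t+1}$ is required, only the ramp and the part $v\le5.5w$ of the shaft matter. These are $(-1)$-sheltered. For the first half of the ramp, condition on the door and use the exit of the room of depth $0$. The probability is $O(1/K)$ by \eqref{eq:scales}. For the rest, use the $k-2$ components of $o_{t+1}-\bar o_{t+1}$ orthogonal to $e$, and condition on everything else. The probability is $O((K^{5/8}/w)^{k-2})=O(1/K)$. The index is at most $i+K+1$.

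In each case, the probability times the largest possible gain in index is $O(1)$. So each case contributes $O(1/\ell)$. The moves of an owner of depth $j$ have $\sigma$-length $a_{j+1}\gg\sqrt{a_{j-1}}$. Hence for each depth, only $O(1)$ heads and tails have a $\sigma$-range within reach of $y$. Summing over the depths proves (d).

\subsection{Gradient bounds}
We prove (c) on the event that the labels are distinct. Let $y\notin\Omega_M$ and $\phi(y)\le-K$. Let $y'$ be the maximizer for $\phi(y)$, and write $G=\nabla\phi(y)$.

Since $f_P(y)<0$, the point $y$ is within $o(w)$ of the path or of a room. If $y$ is also less than $4w$ from a layer, then one $\chi_c$ equals $1$ at $y$ and the others vanish there. All $\nabla\chi_c(y)$ are then zero. So it suffices to prove $\|G\|\ge1/2$ in general, and $\|G\|\ge N/2$ when $y$ is at least $4w$ from every layer. Call the latter points \emph{steep}.

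If $f_P(y')=0$, then $\|G\|^2=-4\phi(y)\ge4K$ and we are done. Otherwise each foot $p$ takes its height from the path or from a room. By (G3), the feet belong to one stage, or to a shaft and the segment after it. Write $\bn=y'-p=(\bn_\sigma,\bn_\eta)$. By \eqref{eq:feet}, $G$ is a convex combination of these vectors. Each room or segment has at most one foot, by strong convexity. The apex of a room is never a foot of that room, because the path is lower there.

\paragraph{Case 1: all feet are on the path.}
Since $y\notin\Omega_M$, the earliest foot $p$ is not the end of the path. Let $\bd$ be the unit direction in which the path leaves $p$. Optimality gives $\langle\bn,\bd\rangle\le-1/2$ at $p$. If $y$ is steep, then $p$ is on a shaft and $\langle\bn,\bd\rangle\le-N$. Between the feet, all directions of the path have pairwise nonnegative inner products. So the same inequality holds at the later feet, and hence for $G$.

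\paragraph{Case 2: the only foot is in a hall.}
Then $G$ is a subgradient at $p$ of the hall's height plus its indicator. Comparison with the apex gives $\|G\|\ge(1+\delta^2)^{-1/2}$. If $y$ is steep, the direction $-e_v$ is feasible and lowers the height at rate $N$. Then $\|G\|\ge N$.

\medskip
In the remaining cases some foot is in a room, and $y'=(\sigma,\eta)$ is within $o(w)$ of the path of that stage.

\paragraph{Case 3: $v(y')\le w/2$.}
Put $\rho_*=\|\eta-\gamma(\sigma)\|$. At equal $\sigma$, a room is at least $10$ higher than the path. Comparing a room foot with $(\sigma,\gamma(\sigma))$ gives $\rho_*^2/2\ge10+\bn_\sigma+\bn_\sigma^2/2$. So $\rho_*\ge4$. Let $\omega_*=(\eta-\gamma(\sigma))/\rho_*$. We show that
\begin{equation}\label{eq:dir}
\langle\bn,e+\omega_*\rangle\ge1
\end{equation}
at every foot. This gives $\|G\|\ge1/\sqrt2$.

At a path foot, the two one-sided optimality conditions and (G1) give $|\bn_\sigma+1|\le o(1)\|\bn_\eta\|$. Also $\|\bn_\eta-\rho_*\omega_*\|\le o(1)|\bn_\sigma|$. Thus $\bn=-e+\rho_*\omega_*+o(\rho_*)$, and \eqref{eq:dir} follows.

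Now let $p$ be a foot in a room $B$. If $B$ is the hall, then by (G2) only its conical constraint can be active, and $v(p)<w$. In every case the optimality conditions give
\[
\bn_\eta=\alpha\omega,\qquad \bn_\sigma\ge1-\delta\alpha,\qquad\alpha\ge0.
\]
Here $\alpha>0$ only if $p$ is on the lateral boundary, and $\omega$ is then the outward radial unit vector. Moreover $\bn_\sigma\le1$ unless $p$ is on the face containing the exit. If $\alpha=0$, then \eqref{eq:dir} is immediate.

Let $\alpha>0$, and put $\rho=\|\eta-\eta_B\|=\varrho_B(\sigma(p))+\alpha$. On the exit face of a room of depth $j$, Lemma~\ref{lem:reach} gives $\|\bn\|\le3\sqrt{a_{j-1}}\le W_j\le\rho$. (For $j=0$ the same proof applies with the hall as the sheltering room.) So in all cases $|\bn_\sigma|\le1+\rho$. By (G1),
\[
\|\gamma(\sigma)-\eta_B\|\le\rho/2+o(1+\rho).
\]
Since $\rho_*\ge4$, we get $\rho\ge2$, and the right side is at most $0.6\rho$. Hence $\langle\omega,\omega_*\rangle\ge0.4/1.6\ge\delta$. This proves \eqref{eq:dir}.

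\paragraph{Case 4: $v(y')>w/2$.}
Now there is one hall foot $p_0$, and the other feet are on the ramp or the shaft. By (G2), the vector of $p_0$ is $\bn_0=e+\alpha e_v$ with $\alpha\ge0$. We have $\alpha\ge N$ if $v(p_0)>w$, and $\alpha\le N$ if $v(p_0)<6w$. In this region $\sigma=\Theta(\Lambda K)$, so the hall is $\Theta(\Lambda K)$ higher than the path. Each path foot therefore has
\[
\|\bn\|^2=\|\bn_0\|^2+\Theta(\Lambda K).
\]
Write $G=(1-\theta)\bn_0+\theta\bar\bn$, where $\bar\bn$ is a convex combination of the vectors of the path feet.

First let $v(y')\ge3w$, which includes the steep points. The only path foot is inside the shaft. Its vector has vertical component $-N$ and a horizontal part of norm at least $\sqrt K$. If $\|G\|\le N/2$, the horizontal part of $G$ gives $\theta\sqrt K\le N/2+1$, so $\theta=o(1)$. But then $\langle G,e_v\rangle\ge(1-2\theta)N>N/2$, a contradiction.

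Finally let $v(y')<3w$. Then $\|\bn_0\|\le2N$, and $\|\bn\|=\Theta(\sqrt{\Lambda K})$ at the path feet. We claim that $\|\bar\bn\|=\Omega(\sqrt{\Lambda K})$. This is clear if there is one path foot. If there are two, they are interior points of the ramp and the shaft. These segments meet at a point $p_*$, and their directions have a nonnegative inner product. So both feet and $y'$ are within $O(\sqrt{\Lambda K})$ of $p_*$. At each foot,
\[
\langle\bn,y'-p_*\rangle\ge\|\bn\|^2-N\|p-p_*\|=\Omega(\Lambda K),
\]
which proves the claim.

If $\|G\|\le1$, it follows that $\theta=O(N/\sqrt{\Lambda K})=o(1/N)$, because $K\ge N^4$. Let $\bd$ be the unit direction in which the path arrives at its latest foot. Optimality gives $\langle\bn,\bd\rangle\ge-N$ there, and hence also at an earlier foot. Moreover $\langle\bn_0,\bd\rangle\ge1-o(1)$, both for the ramp and for the shaft. Thus $\langle G,\bd\rangle\ge1-o(1)$. This proves (c) and completes the proof of Proposition~\ref{prop}.\hfill$\square$

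\end{document}
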